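# A short proof of the characterization of optimal risk allocations for convex risk functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiesel and Rüschendorf characterized the allocations of minimal total risk for proper, convex, lower semicontinuous risk functionals on a finite power of a real Banach space. If the problem is well posed, an allocation is optimal exactly when the functionals have a common subgradient at its components. Equivalently, the components are subgradients of the conjugate functionals at a common point. In this paper we derive the full theorem from the definitions and Zorn's lemma. No extension or separation theorem, sum formula, directional derivative or biconjugate is used. The proof consists of two applications of one lemma, in which a minimal convex function is seen to be linear by comparing it with a rescaled and a shifted copy of itself.

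**Key words:** Optimal risk allocations, infimal convolution, subgradient, minimal convex minorant

**JEL classification:** C61, G11

## 1 Introduction

A risk is shared optimally when all participants attach the same marginal value to it. This principle goes back to the work of Borch (1962) on reinsurance markets and was developed for expected utilities by Gerber (1979) and Bühlmann and Jewell (1979). For convex risk measures marginal values become subgradients (see Barrieu and El Karoui (2005), Jouini et al. (2008), and Kiesel and Rüschendorf (2008, 2010)). Kiesel and Rüschendorf (2014, Theorem 2.2) state the principle for well posed problems with risk vectors in Banach spaces. Their treatment of existence, of uniqueness and of expected risks builds on this theorem.

Their proof combines Fermat's rule, the subdifferential sum formula, and a computation of the normal cone of the set of allocations. The shortest route known to us is the classical value function argument, which takes a subgradient of the infimal convolution (see Aragón Artacho et al. (2014, Remark 2.34)). On either route the dual form of the criterion comes from the Fenchel–Moreau theorem. These arguments are brief because the results they quote contain the difficulty. Already for a single trader the theorem asserts the existence of subgradients at points of continuity.

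We give a proof in which this work is included and takes only a few lines. It rests on two observations.

1) Let $g$ be minimal among the convex functions with $g(0)=0$ that lie below a given function, which is bounded above near $0$. Comparison with $2g(\cdot/2)$, and then with $g(\cdot+a)-g(a)$, shows that $g$ is linear. This replaces both the Hahn–Banach theorem and the reduction of the problem to it.

2) The dual criterion follows by applying the same fact to a single infimal convolution with the norm. This replaces the Fenchel–Moreau theorem.

The statements proved below are known, and the devices have predecessors. Proofs of the Hahn–Banach theorem by minimal *sublinear* functionals are given in Simons (1970) and König (1982). The closest work to 1) is Olbryś and Páles (2018), who obtain support theorems in an abstract algebraic setting by applying Zorn's lemma to a family of *convex* minorants. Our lemma is a concrete instance of that method. Convolution with the norm is the classical Pasch–Hausdorff regularization (see Rockafellar and Wets (1998, Chapter 9)). Our contribution is the reduction of the entire characterization to the two comparisons in 1) and the one convolution in 2).

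Section 2 contains the theorem, its proof, and a comparison with earlier proofs. In Section 3 we read off criteria for existence and uniqueness in well posed problems with finite value.

## 2 Optimal risk allocations

Let $E$ be a real Banach space. We write $F:=E^d$ for the space of risk vectors, $\|\cdot\|$ for a product norm on it, and $\langle V\mid y\rangle$ for the pairing of $V\in F^*=(E^*)^d$ with $y\in F$. Each of $n$ traders has a *risk functional* $\varrho_i:F\to(-\infty,\infty]$, which is convex, lower semicontinuous and proper, i.e. not identically $\infty$. Kiesel and Rüschendorf also assume that $E$ contains the constants and that the $\varrho_i$ are normed. We need neither assumption.

The set of *allocations* of $x\in F$, the *total risk*, and the *infimal convolution* are
$$
\mathcal A(x):=\Big\{\xi\in F^n \,\Big|\, \sum_{i=1}^n\xi_i=x\Big\},\qquad
\bar\varrho(\xi):=\sum_{i=1}^n\varrho_i(\xi_i),\qquad
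\bigwedge\varrho_i(x):=\inf_{\xi\in\mathcal A(x)}\bar\varrho(\xi).
$$
An allocation that attains the infimum has *minimal total risk* and is also called *optimal*. The problem is *well posed* for $x$ if
$$
\bar\varrho:F^n\to(-\infty,\infty]\ \text{ is finite and continuous at some }\zeta\in\mathcal A(x). \tag{2.1}
$$

For a function $f$ on $F$, the relation $V\in\partial f(y)$ means that $f(y)$ is finite and
$$
\langle V\mid h\rangle\leqslant f(y+h)-f(y)\quad\text{for all }h\in F .
$$
The conjugate is $f^*(V):=\sup_y\{\langle V\mid y\rangle-f(y)\}$. Correspondingly, for $y\in F$ the relation $y\in\partial f^*(V)$ means that $f^*(V)$ is finite and
$$
\langle W\mid y\rangle\leqslant f^*(V+W)-f^*(V)\quad\text{for all }W\in F^*. \tag{2.2}
$$

As usual, $g:F\to[-\infty,\infty]$ is called convex if its strict epigraph $\{(y,\alpha)\in F\times\mathbb R\mid g(y)<\alpha\}$ is convex. An infimal convolution of proper convex functions is convex, because its strict epigraph is the sum of theirs.

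**Theorem 2.1 (Characterization of minimal total risk; Kiesel and Rüschendorf)** *Suppose that the problem for the risk functionals $\varrho_1,\dots,\varrho_n$ is well posed for $x\in F$. For $\eta\in\mathcal A(x)$ the following are equivalent:*

1) *$\eta$ has minimal total risk.*

2) *There is $V\in F^*$ with $V\in\partial\varrho_i(\eta_i)$ for $1\leqslant i\leqslant n$.*

3) *There is $V\in F^*$ with $\eta_i\in\partial\varrho_i^*(V)$ for $1\leqslant i\leqslant n$.*

### 2.1 Minimal convex minorants

Both nontrivial implications come from the following lemma. Its statement is classical and goes back to Moreau (see Aragón Artacho et al. (2014, Theorem 2.5)).

**Lemma 2.2** *Let $\varphi:F\to[-\infty,\infty]$ be convex, finite at $x$, and bounded above near $x$. Then $\partial\varphi(x)\neq\emptyset$.*

**Proof:** We may assume that $x=0$, $\varphi(0)=0$, and $\varphi\leqslant b<\infty$ on a ball $U$ centred at $0$. Order the set
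$$
\mathcal G:=\{g:F\to[-\infty,\infty]\mid g\text{ convex},\ g\leqslant\varphi,\ g(0)=0\}
$$
pointwise. It contains $\varphi$. It also contains the infimum of each nonempty chain in $\mathcal G$, since the union of a chain of convex strict epigraphs is convex. By Zorn's lemma, $\mathcal G$ has a minimal element $g$.

*Rescaling.* Convexity and $g(0)=0$ give $2g(y/2)\leqslant g(y)$. So the function $2g(\cdot/2)$ belongs to $\mathcal G$, and by minimality
$$
g(y)=2g(y/2),\qquad y\in F. \tag{2.3}
$$
Iterating until $2^{-k}y\in U$, we get $g(y)\leqslant 2^kb<\infty$ for every $y$. The value $g(y)=-\infty$ is impossible too, since together with $g(-y)<\infty$ it would force $g(0)=-\infty$. Thus $g$ is real valued.

*Shifting.* Fix $a\in F$. By (2.3) and convexity,
$$
g(y+a)-g(a)=2g\Big(\frac{y+a}{2}\Big)-g(a)\leqslant g(y),\qquad y\in F.
$$
The left side is convex in $y$ and vanishes at $y=0$. So it belongs to $\mathcal G$, and by minimality it equals $g(y)$. Thus $g$ is additive.

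In particular $-g=g(-\,\cdot)$ is convex as well. Hence $g$ is affine, and it is linear since $g(0)=0$. It is continuous because $|g|\leqslant b$ on $U$. Now $g\leqslant\varphi$ says that $g\in\partial\varphi(0)$. □

### 2.2 Proof of the characterization

**Proof of Theorem 2.1:**

1) ⇒ 2) Put $\varphi:=\bigwedge\varrho_i$. With $\zeta$ from (2.1) we have
$$
\varphi(x+h)\leqslant\bar\varrho(\zeta_1+h,\zeta_2,\dots,\zeta_n), \tag{2.4}
$$
so $\varphi$ is bounded above near $x$. Since no $\varrho_i$ takes the value $-\infty$, the sum $\varphi(x)=\sum_i\varrho_i(\eta_i)$ and all its terms are finite. Lemma 2.2 yields $V\in\partial\varphi(x)$. Adding $h$ to the $i$-th component of $\eta$ produces an allocation of $x+h$. Therefore
$$
\langle V\mid h\rangle\leqslant\varphi(x+h)-\varphi(x)\leqslant\varrho_i(\eta_i+h)-\varrho_i(\eta_i),\qquad h\in F. \tag{2.5}
$$

2) ⇒ 1) Every $\xi\in\mathcal A(x)$ satisfies $\bar\varrho(\xi)-\bar\varrho(\eta)\geqslant\sum_i\langle V\mid\xi_i-\eta_i\rangle=0$.

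2) ⇒ 3) By 2), the supremum defining $\varrho_i^*(V)$ is finite and attained at $\eta_i$. Hence for all $W\in F^*$
$$
\varrho_i^*(V+W)\geqslant\langle V+W\mid\eta_i\rangle-\varrho_i(\eta_i)=\varrho_i^*(V)+\langle W\mid\eta_i\rangle .
$$

3) ⇒ 2) Fix $i$ and define
$$
f(y):=\varrho_i(y)-\langle V\mid y\rangle+\varrho_i^*(V)\geqslant0,\qquad
\psi(y):=\inf_{z\in F}\{f(z)+\|y-z\|\}.
$$
The infimal convolution $\psi$ is convex and satisfies $0\leqslant\psi\leqslant f$. It is bounded on bounded sets because $f$ is finite somewhere. Lemma 2.2 yields $W\in\partial\psi(\eta_i)$, so that
$$
f(y)\geqslant\psi(\eta_i)+\langle W\mid y-\eta_i\rangle,\qquad y\in F.
$$
Combining this with (2.2) we obtain
$$
\langle W\mid\eta_i\rangle\leqslant\varrho_i^*(V+W)-\varrho_i^*(V)
=\sup_{y}\{\langle W\mid y\rangle-f(y)\}\leqslant\langle W\mid\eta_i\rangle-\psi(\eta_i).
$$
Thus $\psi(\eta_i)=0$, which means that there are $z_k\to\eta_i$ with $f(z_k)\to0$. Lower semicontinuity gives $f(\eta_i)=0$. So $\varrho_i-\langle V\mid\cdot\rangle$ attains a finite minimum at $\eta_i$, i.e. $V\in\partial\varrho_i(\eta_i)$. □

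**Remark:** Completeness of $E$ was not used, and lower semicontinuity was used only in 3) ⇒ 2). Well-posedness entered only through (2.4). It may therefore be replaced by the existence of an allocation $\zeta\in\mathcal A(x)$ of finite total risk such that *one* $\varrho_j$ is bounded above near $\zeta_j$. Some such condition is needed. On $F=\mathbb R$ take $\varrho_1(y)=\varrho_2(y)=-\sqrt y$ for $y\geqslant0$ and $\infty$ otherwise. Then $(0,0)$ is an optimal allocation of $0$, but $\partial\varrho_1(0)=\emptyset$. □

### 2.3 Comparison with earlier proofs

We compare complete arguments, including the proofs of the results of convex analysis that they quote.

*The sum formula.* The route of Kiesel and Rüschendorf (2014) needs the Moreau–Rockafellar sum formula on $F^n$ and the normal cone of $\mathcal A(x)$. The standard proof of the sum formula separates two convex sets and then excludes a vertical hyperplane (see Clason and Valkonen (2020, Theorem 4.14)). The separation theorem is in turn derived from the Hahn–Banach theorem by means of a Minkowski functional. None of these steps occurs above.

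*The value function.* The estimates (2.4) and (2.5) are taken from this classical argument. The saving lies in Lemma 2.2. Its usual proofs either separate the epigraph from a point, or show that the directional derivative exists and is finite and sublinear. Both then require the Hahn–Banach theorem, with its one-dimensional extension step and its own use of Zorn's lemma. We keep only the use of Zorn's lemma. The identity (2.3) takes the place of the directional derivative, and the shift takes the place of the extension step.

*Sublinear functionals.* The approach through the Mazur–Orlicz and Hahn–Banach–Lagrange theorems (Simons (2008, 2018)) avoids separation, but still constructs an auxiliary sublinear functional and a linear functional below it. If the latter is obtained as a minimal sublinear functional $p$, one has to introduce
$$
y\mapsto\inf_{t>0}\{p(y+ta)-tp(a)\}
$$
and verify that this is again finite and sublinear. The plain shift $p(\cdot+a)-p(a)$ is not admissible there, since it need not be homogeneous. The class $\mathcal G$ does not require homogeneity, so both constructions disappear.

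*The dual criterion.* The implication 3) ⇒ 2) is normally deduced from $\varrho_i^{**}=\varrho_i$ on $F$. This takes a second separation argument, again with a vertical case, or a further application of the Hahn–Banach–Lagrange theorem (Simons (2008, Theorem 12.2)). A proof of $\varrho_i^{**}=\varrho_i$ by regularization must show that the convolutions of $\varrho_i$ with $k\|\cdot\|$ are finite for large $k$ and converge to $\varrho_i$. In our proof, condition 3) itself supplies the lower bound $f\geqslant0$. Since $f$ and $\psi$ have the same zeros, the single value $k=1$ suffices.

An argument of Hahn–Banach strength cannot be avoided altogether. For $n=d=1$, $\varrho_1=\|\cdot\|$ and $x\neq0$, Theorem 2.1 produces a nonzero continuous linear functional on any nonzero Banach space. Luxemburg and Väth (2001) showed that this statement implies the Hahn–Banach theorem.

## 3 Existence and uniqueness of optimal allocations

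Kiesel and Rüschendorf (2014, Sections 3 and 4) relate existence and uniqueness to the sets $\partial\varrho_i^*(V)$, which we regard as subsets of $F$. In the proof above, $V$ can be chosen independently of the optimal allocation. For well posed problems with finite value this gives criteria of that kind at once.

**Corollary 3.1 (Existence and uniqueness)** *Suppose that the problem for the risk functionals $\varrho_1,\dots,\varrho_n$ is well posed for $x$ and that $\bigwedge\varrho_i(x)>-\infty$. Then $\partial(\bigwedge\varrho_i)(x)\neq\emptyset$, and for every $V$ in this set the following statements hold.*

1) *The set of optimal allocations is $\mathcal A(x)\cap\prod_{i=1}^n\partial\varrho_i^*(V)$. In particular, it is nonempty if and only if $x\in\sum_{i=1}^n\partial\varrho_i^*(V)$.*

2) *If $\varrho_j$ is strictly convex on its domain, all optimal allocations have the same $j$-th component. If $n-1$ of the functionals have this property, there is at most one optimal allocation.*

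**Proof:** A subgradient $V$ exists by (2.4) and Lemma 2.2. The estimate (2.5) holds for every such $V$ and every optimal $\eta$, and the other three implications in Section 2.2 were proved for fixed $V$. This gives the first statement.

The equivalence of 2) and 3) in Theorem 2.1 was proved for each index separately. It identifies $\partial\varrho_j^*(V)$ with the set of minimizers of $\varrho_j-\langle V\mid\cdot\rangle$. Under strict convexity this set has at most one element. Finally, any $n-1$ components of an allocation of $x$ determine the remaining one. □

## Bibliography

F. J. Aragón Artacho, J. M. Borwein, V. Martín-Márquez, and L. Yao. Applications of convex analysis within mathematics. *Mathematical Programming*, 148:49–88, 2014. Numbering as in arXiv:1302.1978.

P. Barrieu and N. El Karoui. Inf-convolution of risk measures and optimal risk transfer. *Finance and Stochastics*, 9:269–298, 2005.

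K. Borch. Equilibrium in a reinsurance market. *Econometrica*, 30:424–444, 1962.

H. Bühlmann and W. S. Jewell. Optimal risk exchanges. *ASTIN Bulletin*, 10:243–263, 1979.

C. Clason and T. Valkonen. *Introduction to Nonsmooth Analysis and Optimization.* arXiv:2001.00216, 2020.

H. U. Gerber. *An Introduction to Mathematical Risk Theory.* Huebner Foundation Monograph 8, University of Pennsylvania, 1979.

E. Jouini, W. Schachermayer, and N. Touzi. Optimal risk sharing for law invariant monetary utility functions. *Mathematical Finance*, 18:269–292, 2008.

S. Kiesel and L. Rüschendorf. Characterization of optimal risk allocations for convex risk functionals. *Statistics and Decisions*, 26:303–319, 2008.

S. Kiesel and L. Rüschendorf. On optimal allocation of risk vectors. *Insurance: Mathematics and Economics*, 47:167–175, 2010.

S. Kiesel and L. Rüschendorf. Optimal risk allocation for convex risk functionals in general risk domains. *Statistics & Risk Modeling*, 31, 2014. doi:10.1515/strm-2012-1156. Numbering as in the preprint *Optimal risk allocation for convex risk functionals in general domains*, University of Freiburg.

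H. König. Some basic theorems in convex analysis. In B. Korte, editor, *Optimization and Operations Research.* North-Holland, 1982.

W. A. J. Luxemburg and M. Väth. The existence of non-trivial bounded functionals implies the Hahn–Banach extension theorem. *Zeitschrift für Analysis und ihre Anwendungen*, 20:267–279, 2001.

A. Olbryś and Zs. Páles. Support theorems in abstract settings. *Publicationes Mathematicae Debrecen*, 93, 2018. arXiv:1710.02697.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

S. Simons. Minimal sublinear functionals. *Studia Mathematica*, 37:37–56, 1970.

S. Simons. *From Hahn–Banach to Monotonicity.* Lecture Notes in Mathematics 1693. Springer, 2nd edition, 2008.

S. Simons. Bootstrapping the Mazur–Orlicz–König theorem and the Hahn–Banach–Lagrange theorem. *Journal of Convex Analysis*, 25:691–699, 2018.
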